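# Hardness of approximate implication from two premises in Gaussian DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate implication problem asks whether small values of some partial correlations force another partial correlation to be small, uniformly over the Gaussian model of a directed acyclic graph (DAG). Drton, Henckel, Hollering and Misra solved it with one d-separation query when there is a single premise that shares a node and its conditioning set with the conclusion. We prove lower bounds for two premises with unrestricted conditioning sets. Deciding whether the conclusion is bounded in absolute value by the larger premise is coNP-hard. Deciding whether it is bounded by a fixed rational multiple $c>1$ of the larger premise, or merely tends to zero with the premises, is complete for the universal theory of the reals. We also construct DAGs with $O(n)$ nodes in which the conclusion does tend to zero, and yet premises of size $2^{-2^n}$ are compatible with a conclusion larger than $1/2$. All lower bounds hold for two-layer DAGs of in-degree at most three in which the three exact independence statements are equivalent.

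## 1. Introduction

Reasoning with conditional independence (CI) requires knowing which CI statements follow from which others. For regular Gaussian distributions, Boege [4] showed that this implication problem is complete for $\forall\mathbb R$, the class defined by the universal theory of the reals. His reduction uses a number of statements that grows with the input. By contrast, inferences from only two elementary statements all follow from the gaussoid axioms [3], and inferences from the Markov property of a DAG are decided by d-separation. It is therefore natural to look for tractable problems that consist of a DAG and a few further statements. Drton, Henckel, Hollering and Misra [7] began this study, interpreting each further statement as a violation of faithfulness.

Data cannot separate a vanishing partial correlation from a small one, and uniform guarantees for causal discovery accordingly assume strong faithfulness [12]. This leads to approximate implication. Kenig and Suciu [11] showed that an exact implication need not have an approximate version. Kenig [10] showed that the implications given by d-separation always have one. For Gaussians, Chaudhuri [6] gave sufficient conditions for ordering two squared partial correlations. Theorem 6.1 of [7] gives a necessary and sufficient condition in one case. If $K$ d-separates $i$ from neither $j$ nor $l$, then $|\rho_{i,l\cdot K}|\le|\rho_{i,j\cdot K}|$ holds throughout the DAG model exactly when $K\cup\{j\}$ d-separates $i$ from $l$. The authors suggest that their setting may be much easier than general implication, and that such inequalities could inform the choice of efficient causal effect estimators [9].

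We show that no comparable criterion exists for two premises with unrestricted conditioning sets, unless $\mathrm P=\mathrm{NP}$. Consider the inequality
$$|\rho_{i,j\cdot C}|\le c\,\max\big(|\rho_{i,j\cdot K}|,|\rho_{i,j\cdot L}|\big).$$
Deciding whether it holds throughout a Gaussian DAG model is coNP-hard for $c=1$ and $\forall\mathbb R$-complete for every fixed rational $c>1$. Thus a DAG and two approximate premises are already as hard as the unrestricted exact problem of [4]. In our instances each of the three partial correlations vanishes precisely when one and the same edge coefficient does, so the difficulty is entirely due to approximation. The same instances show that it is hard to compare three given adjustment sets. A different adjustment problem, which concerns optimal sets in the presence of hidden variables, leads to a coNP-completeness result in [13].

Section 2 collects notation and two facts about real arithmetic. In Section 3 we state the problem and translate a family of its instances into a flow problem with two colours. Section 4 treats $c=1$. In Section 5 we encode polynomial equations by flows and obtain examples whose best constant is finite but doubly exponential. Section 6 proves $\forall\mathbb R$-completeness and derives the consequences for information inequalities and adjustment.

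## 2. Preliminaries

In this section we fix notation and recall the results that we use. Let $\mathcal G=(V,E)$ be a DAG. As in [7], the model $\mathcal M_{\mathcal G}$ consists of the covariance matrices of the solutions of
$$X_v=\sum_{w\in\operatorname{pa}(v)}\lambda_{wv}X_w+\epsilon_v,\qquad v\in V.$$
Here the $\lambda_{wv}$ are arbitrary real numbers, and the errors $\epsilon_v\sim N(0,\omega_v)$ are independent with $\omega_v>0$. We write $\sigma_{i,j\cdot S}$ and $\rho_{i,j\cdot S}$ for the covariance and correlation of $X_i$ and $X_j$ given $X_S$. A DAG has *two layers* if it has no directed path with two edges.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the ordered field $\mathbb R$. Their complements form $\forall\mathbb R$, which contains coNP.

**Theorem 2.1** ([1, Theorem 7]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

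We also need a standard consequence of quantifier elimination.

**Lemma 2.2.** *There is a polynomial $\pi$ with the following property. Let $\Phi(z)$ be a prenex formula of length $N$ in the language of ordered rings, with one free variable and at most two blocks of quantifiers. Then the truth value of $\Phi$ over $\mathbb R$ is constant on $(0,2^{-2^{\pi(N)}}]$.*

*Proof.* By [2, Theorem 14.16], $\Phi$ is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size $\tau\le 2^{N^{O(1)}}$. By Cauchy's bound, their nonzero roots have absolute value at least $1/(1+2^\tau)$. ∎

## 3. Approximate Implication as a Flow Problem

In this section we state the problem and describe the DAGs on which we will prove it hard. An *instance* is a DAG $\mathcal G$ together with three partial correlations: the premises $\rho_1,\rho_2$ and the conclusion $\rho_0$. Its *modulus* is
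$$\mu(\delta)=\sup\{|\rho_0| : \Sigma\in\mathcal M_{\mathcal G},\ |\rho_1|\le\delta,\ |\rho_2|\le\delta\},\qquad 0<\delta\le1 .$$

**Problem 3.1.** Given an instance, decide whether it *propagates*, meaning that $\mu(\delta)\to0$ as $\delta\to0$. For a fixed $c\geq 1$, decide whether it *propagates with factor $c$*, meaning that $\mu(\delta)\le c\delta$ for all $\delta$.

Factor $1$ is the notion used in [7]. At the opposite extreme is $\mu\equiv1$, where arbitrarily small premises allow an almost perfect correlation in the conclusion.

**Definition 3.2.** A *network* $\mathcal N$ consists of

- a finite set $P$ of *ports*, two of which are called $\mathrm{in}$ and $\mathrm{out}$;
- a partition of $P\setminus\{\mathrm{in},\mathrm{out}\}$ into *links*;
- a partition of $P$ into *red junctions*, and a partition of $P$ into *blue junctions*.

A *flow* is a pair $f,g\in\mathbb R^P$ with $f_{\rm in}=g_{\rm in}=-1$ such that the restrictions of $f$ and $g$ to each link are linearly dependent. Write $f(B)=\sum_{p\in B}f_p$. The red and blue *defects* of the flow are
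$$D_r=\sum_{B\text{ link}}|f(B)|+\sum_{J\text{ red}}|f(J)|,\qquad D_b=\sum_{B\text{ link}}|g(B)|+\sum_{J\text{ blue}}|g(J)|.$$
We let $d(\mathcal N)$ be the infimum of $\max(D_r,D_b)$ over all flows.

One may think of $f_p$ as the signed amount of red flow that passes through $p$ from its junction into its link. The flow that vanishes away from $\mathrm{in}$ shows that $d(\mathcal N)\le1$.

A junction with two ports is a *wire*. A port that forms a junction by itself is *closed* to that colour. By *conservation* we mean the fact that a signed sum of distinct terms $f(B)$ and $f(J)$ has absolute value at most $D_r$, and likewise for blue. For example, subtracting all links from all red junctions gives $|f_{\rm out}-1|\le D_r$.

The DAG $\mathcal G(\mathcal N)$ has one node for each port, each link, each red junction and each blue junction, and four further nodes $i,j,u,u'$. Each link and each junction points to the ports that it contains. The remaining edges are
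$$i\to j\leftarrow u\to\mathrm{in},\qquad u'\to\mathrm{out}.$$
This DAG has two layers and in-degree at most three. Put
$$K=P\cup\{\text{blue junctions}\},\qquad L=P\cup\{\text{red junctions}\},\qquad C=P\cup\{u'\}.$$
The *instance of $\mathcal N$* has premises $\rho_{i,j\cdot K},\rho_{i,j\cdot L}$ and conclusion $\rho_{i,j\cdot C}$.

For $S\in\{K,L,C\}$ let $V_S=\sigma_{u,u\cdot S}$. Since $(X_i,\epsilon_j)$ is independent of $(X_u,X_S)$,
$$\rho_{i,j\cdot S}^2=\frac{a}{a+\omega_j+\lambda_{uj}^2V_S},\qquad a=\lambda_{ij}^2\omega_i. \tag{3.1}$$
In particular, each of the three exact CI statements is equivalent to $\lambda_{ij}=0$. The next theorem shows that the approximate problem is governed by $d(\mathcal N)$.

**Theorem 3.3.** *Let $d=d(\mathcal N)$.*

1. *For all parameters, $V_C\ge d^2\min(V_K,V_L)$.*
2. *For every $D>d$ there are parameters with $V_C\le 2D$ and $V_K,V_L\ge1/D$.*

*Consequently the modulus of the instance of $\mathcal N$ satisfies*
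$$\frac{\delta}{\sqrt{\delta^2+2d^2}}\le\mu(\delta)\le\frac{\delta}{d},$$
*where $\delta/0=\infty$. In particular, $\mu\equiv1$ if $d=0$.*

*Proof.* Every port $p$ has exactly one parent that is not a junction. We denote it by $v(p)$.

(1) Write $X_u-\mathbb E[X_u\mid X_C]=\sum_v r_v\epsilon_v$, so that $V_C=\sum_v\omega_vr_v^2$. This residual is $X_u$ plus a linear combination of $X_{u'}$ and the $X_p$, $p\in P$. Ports have no children, so the coefficient of $X_p$ is $r_p$. Hence
$$r_u=1+\lambda_{u,\rm in}r_{\rm in},\qquad r_B=\sum_{p\in B}\lambda_{Bp}r_p\quad\text{for every link or junction }B.$$

For $S\in\{K,L\}$ let $R_S=X_u-\mathbb E[X_u\mid X_S]$ and $y^S_v=\operatorname{Cov}(\epsilon_v,R_S)/V_S$. Then $y_u^S=1$ and $\sum_v(y_v^S)^2/\omega_v=1/V_S$. The Cauchy–Schwarz inequality gives
$$\sum_v|r_vy_v^S|\le\sqrt{V_C/V_S}. \tag{3.2}$$
As $R_S$ is uncorrelated with $X_S$, we have $y_J^S=0$ for all junctions $J\in S$, and
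$$y_p^S+\sum_{v\in\operatorname{pa}(p)}\lambda_{vp}y_v^S=0\qquad(p\in P). \tag{3.3}$$

Define
$$(f_p,g_p)=\lambda_{v(p),p}\,r_p\,\big(y^K_{v(p)},\,y^L_{v(p)}\big).$$
Then $f$ and $g$ are linearly dependent on each link, and $f_{\rm in}=g_{\rm in}=-\alpha$ with $\alpha=1-r_u$. If $\alpha\neq0$, dividing by $\alpha$ gives a flow. So in all cases the defects of $(f,g)$ satisfy $\max(D_r,D_b)\ge|\alpha|d$.

For a link $B$ we have $f(B)=r_By_B^K$. For a red junction $J$, multiply (3.3) for $S=K$ by $r_p$ and sum over $p\in J$. This gives
$$f(J)=-r_Jy_J^K-\sum_{p\in J}r_py_p^K.$$
By (3.2), it follows that $|1-\alpha|+D_r\le\sqrt{V_C/V_K}$. Symmetrically, $|1-\alpha|+D_b\le\sqrt{V_C/V_L}$. Since $d\le 1$,
$$\sqrt{V_C/\min(V_K,V_L)}\ \ge\ |1-\alpha|+|\alpha|d\ \ge\ d .$$

(2) Take a flow with $D_r,D_b<D$. Let $U$ consist of the links, the junctions, $u$ and $u'$. We choose nonzero vectors $y_v=(y_v^K,y_v^L)$ for $v\in U$, and coefficients on the edges into ports, as follows.

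- For the links, $u$ and $u'$, require $\lambda_{v(p),p}\,y_{v(p)}=(f_p,g_p)$, with $y_u=(1,1)$ and $\lambda_{u,\rm in}=-1$. Linear dependence makes this possible.
- For a red junction $J$, take $y_J=(1,0)$ and $\lambda_{Jp}=-f_p$.
- For a blue junction $J$, take $y_J=(0,1)$ and $\lambda_{Jp}=-g_p$.

Then $\sum_{v\in\operatorname{pa}(p)}\lambda_{vp}y_v=0$ at every port. Put $r_B=\sum_{p\in B}\lambda_{Bp}$ for links and junctions, and $r_u=r_{u'}=0$. We have $\sum_{v\in U}|r_vy^K_v|=D_r$ and $\sum_{v\in U}|r_vy^L_v|=D_b$.

For $t>0$, set $\omega_p=t$ at the ports and $\omega_v=\|y_v\|_1/(|r_v|+t)$ on $U$. The identity
$$X_u+\sum_{p\in P}X_p-\lambda_{u',\rm out}X_{u'}=\sum_{v\in U}r_v\epsilon_v+\sum_{p\in P}\epsilon_p$$
shows that $V_C\le D_r+D_b+t|P|$.

The variable $Z=\sum_{v\in U}y_v^K\epsilon_v/\omega_v$ is uncorrelated with $X_K$ and has covariance $1$ with $X_u$. Thus $\operatorname{Cov}(Z,R_K)=1$, and so
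$$1/V_K\le\operatorname{Var}(Z)\le D_r+O(t).$$
Likewise $1/V_L\le D_b+O(t)$. A sufficiently small $t$ proves (2).

The upper bound on $\mu$ follows from (1), (3.1) and $d\le1$. For the lower bound, take the parameters of (2) together with $\lambda_{uj}=1$ and $a=\delta^2/D$. By (3.1), both premises are at most $\delta$ in absolute value, while
$$\rho^2_{i,j\cdot C}\ge\frac{\delta^2}{\delta^2+D\omega_j+2D^2}.$$
Now let $\omega_j\to0$ and $D\to d$. ∎

**Remark 3.4.** On these DAGs the problem with the single premise $\rho_{i,j\cdot K}$ is easy. Call two ports *connected* if a chain of overlapping links and red junctions joins them.

If $\mathrm{in}$ and $\mathrm{out}$ are not connected, then conservation on the component of $\mathrm{in}$ gives $D_r\ge|\alpha|$ in the proof of (1). Hence $V_C\ge V_K$, and $|\rho_{i,j\cdot C}|\le|\rho_{i,j\cdot K}|$ always holds.

If they are connected, choose a path $u\to\mathrm{in}\leftarrow\cdots\to\mathrm{out}\leftarrow u'$ that avoids blue junctions. Give its edges coefficient $1$ and all other edges into ports coefficient $0$. Let the error variances tend to $0$ at the ports and to $\infty$ on $U$. Then $V_C\to0$ and $V_K\to\infty$, so a small premise gives no bound at all.

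## 4. Propagation Without Loss

In this section we treat propagation with factor $1$. The construction rests on a link that the two colours cannot use together.

A *crossing* is a link $X=\{1,2,3,4\}$ whose ports $1,2$ are closed to blue and whose ports $3,4$ are closed to red. Given a flow, define the throughputs and the nonnegative excesses of $X$ by
$$\varphi_X=\min(f_1,-f_2),\qquad \xi_X=|f_3|+|f_4|-|f_3+f_4|,$$
$$\psi_X=\min(g_3,-g_4),\qquad \zeta_X=|g_1|+|g_2|-|g_1+g_2|.$$

**Lemma 4.1.** *A crossing and its closed ports contribute at least $|f_1+f_2|+\xi_X$ to $D_r$ and at least $|g_3+g_4|+\zeta_X$ to $D_b$. If $\varphi_X,\psi_X>0$, then $\xi_X\zeta_X=4\varphi_X\psi_X$.*

*Proof.* The red contribution is $|f(X)|+|f_3|+|f_4|$, and the triangle inequality gives the bound. Blue is symmetric. If both throughputs are positive, then $f=sg$ on $X$ for some $s\neq0$. Hence $\xi_X=2|s|\psi_X$ and $\zeta_X=2\varphi_X/|s|$. ∎

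**Example 4.2.** Take one crossing, with red wires $\{\mathrm{in},1\},\{2,\mathrm{out}\}$ and blue wires $\{\mathrm{in},3\},\{4,\mathrm{out}\}$. Conservation and Lemma 4.1 give $\varphi_X\ge1-D_r+\xi_X$ and $\psi_X\ge1-D_b+\zeta_X$. If both defects were below $1$, we would have $\varphi_X>\xi_X$ and $\psi_X>\zeta_X$, contradicting the lemma. So $d(\mathcal N)=1$ and the instance propagates with factor $1$. By Remark 3.4, neither premise alone gives any bound.

We now arrange crossings so that one colour chooses truth values and the other checks clauses. This layout follows the reduction of Even, Itai and Shamir for two-commodity flow [8].

**Theorem 4.3.** *From a 3-CNF formula one can compute in polynomial time a network with $d(\mathcal N)=0$ if the formula is satisfiable and $d(\mathcal N)=1$ otherwise. Hence propagation with factor $1$ is coNP-hard, even under the promise that $\mu\equiv1$ whenever it fails.*

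*Proof.* Let the variables be $x_1,\dots,x_n$. After adding tautological clauses we may assume that every literal occurs. List every clause twice, and let $m$ be the length of the list. Take one crossing for each occurrence of a literal.

Create red junctions $J_0,\dots,J_n$ with $\mathrm{in}\in J_0$ and $\mathrm{out}\in J_n$. For each of the two literals of $x_k$, arrange its crossings in a chain. Port $1$ of the first crossing lies in $J_{k-1}$, a red wire joins port $2$ of each crossing to port $1$ of the next, and port $2$ of the last lies in $J_k$.

Create blue junctions $J'_0,\dots,J'_m$ with $\mathrm{in}\in J_0'$ and $\mathrm{out}\in J'_m$. The three crossings of clause $\ell$ have port $3$ in $J'_{\ell-1}$ and port $4$ in $J'_\ell$.

Given a satisfying assignment, send one red unit along the chains of the false literals. Send one blue unit through one true literal of each clause. No crossing carries both colours, so this is a flow with zero defects.

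Conversely, suppose that a flow has $D_r,D_b<1$. Put $\xi=\sum_X\xi_X$ and $\zeta=\sum_X\zeta_X$. Choose crossings $X$ and $X'$, one in each chain of $x_k$, and cut each chain at a port that attains the minimum defining $\varphi_X$ or $\varphi_{X'}$. On the side of $\mathrm{in}$, add the terms $f(J)$ of the wires and of $J_0,\dots,J_{k-1}$, and subtract the terms $f_1+f_2$ of the crossings. The result is $\varphi_X+\varphi_{X'}-1$. By Lemma 4.1 its absolute value is at most $D_r-\xi$, so
$$\varphi_X+\varphi_{X'}>\xi.$$
Therefore, in one of the two chains, every crossing has $\varphi_X>\xi/2$. Declare the literal of one such chain false. This defines an assignment.

The same cut argument in blue shows that the three values $\psi_X$ of each clause sum to more than $\zeta$. So one of them exceeds $\zeta/3$.

Suppose that the assignment falsifies a clause. Its two copies then give two crossings with $\varphi_X>\xi/2$ and $\psi_X>\zeta/3$. At both of them $\xi_X\zeta_X>\frac23\xi\zeta$, by Lemma 4.1. The Cauchy–Schwarz inequality yields
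$$\sqrt{\xi\zeta}\ \ge\ \sum_X\sqrt{\xi_X\zeta_X}\ >\ 2\sqrt{\tfrac23\xi\zeta},$$
which is impossible. So the formula is satisfiable. The last claim follows from Theorem 3.3. ∎

## 5. Encoding Polynomial Equations

In this section we show that flows can carry out real arithmetic. Some care is needed because $d(\mathcal N)$ is an infimum, and flows whose defects tend to zero may be unbounded.

A *coupler* consists of two links $\{1,2,3\}$ and $\{1',2',3'\}$, joined by blue wires $\{1,1'\}$ and $\{2,2'\}$. The networks of this section consist of couplers, taken in any order. Further blue wires join $\mathrm{in}$ to port $3$ of the first coupler, port $3'$ of each coupler to port $3$ of the next, and port $3'$ of the last to $\mathrm{out}$. Only the red junctions remain to be specified.

Call $f$ *admissible* at a coupler if $(f_1,f_2,f_3)$ and $(f_{1'},f_{2'},f_{3'})$ are multiples of one vector $(\alpha,\beta,\gamma)$ with $\alpha+\beta+\gamma=0$ and $\gamma\ne0$. If $f_{\rm in}=-1$ and $f$ is admissible at every coupler, then $f$ extends to a flow with $D_b=0$. Indeed, let $g$ equal $(\alpha,\beta,\gamma)/\gamma$ on the first link of each coupler and its negative on the second, and let $g_{\rm out}=1$.

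For the converse direction, consider a sequence of flows whose defects tend to $0$. By conservation, $g_3\to1$ and $g_{3'}\to-1$ at every coupler. Divide $(g_1,g_2,g_3)$ and $-(g_{1'},g_{2'},g_{3'})$ by the norm of the former, and call the results $e$ and $e'$. After passing to a subsequence, we have at every coupler
$$e,e'\to(\alpha,\beta,\gamma)\ne0,\qquad \alpha+\beta+\gamma=0,\qquad e_3'/e_3\to1. \tag{5.1}$$
Here $\gamma=0$ is possible. By linear dependence, the red vectors on the two links are $se$ and $te'$ for some scalars $s,t$. We call such a subsequence a *limiting sequence*. Note that at most one of $\alpha,\beta,\gamma$ vanishes, and that
$$Q:=\alpha^2+\alpha\beta+\beta^2=\beta^2-\alpha\gamma=\alpha^2-\beta\gamma>0 .$$

A *gate* is a coupler with one red wire between its links. Its other four ports are divided into two inputs and two outputs. The *value* of an input $p$ is $f_p$, and the value of an output $p$ is $-f_p$. The *ratio* of a nonzero pair of values is the first divided by the second, regarded as a point of the projective line $\mathbb R\cup\{\infty\}$. We use four gates.

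| Gate | Red wire | Inputs | Outputs | Input ratio | Output ratio |
|---|---|---|---|---|---|
| $\mathsf A$ | $\{3,1'\}$ | $1,2$ | $3',2'$ | $\alpha:\beta$ | $\gamma:\beta$ |
| $\mathsf S$ | $\{1,2'\}$ | $3,3'$ | $2,1'$ | $\beta:-\alpha$ | $\beta^2:-\alpha^2$ |
| $\mathsf S^{-1}$ | $\{1,2'\}$ | $2,1'$ | $3,3'$ | $\beta^2:-\alpha^2$ | $\beta:-\alpha$ |
| $\mathsf T$ | $\{1,2'\}$ | $2,3'$ | $1',3$ | $\beta^2:-\alpha\gamma$ | $\alpha^2:-\beta\gamma$ |

Thus $\mathsf A$ sends a ratio $w$ to $-1-w$, the gate $\mathsf S$ sends $w$ to $-w^2$, and $\mathsf S^{-1}$ chooses a preimage under $\mathsf S$. The next lemma makes this precise.

**Lemma 5.1.** *Let $\sigma\neq0$. Suppose that, in a limiting sequence, the inputs of a gate have sum tending to $\sigma$. Then so do the outputs, and the two ratios converge to the entries of the table.*

*Conversely, let $\alpha+\beta+\gamma=0$ and $\gamma\ne0$, and suppose that neither ratio in the row of a gate equals $-1$. Then some admissible $f$ balances the red wire and has these ratios, with both sums equal to $\sigma$.*

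*Proof.* The claim about sums is conservation. For $\mathsf A$, the input and output pairs are eventually nonzero multiples of $(e_1,e_2)$ and $(e_3',e_2')$. This gives the two ratios.

For the other gates, $(s,t)$ is bounded away from zero because $\sigma\ne0$. The red wire gives $se_1+te_2'\to0$, so $s:t\to\beta:-\alpha$. Since $e_3'/e_3\to1$, the ratio $f_3:f_{3'}$ has the same limit, even if $\gamma=0$. Moreover, after a common rescaling,
$$(f_2,f_3,f_{1'},f_{3'})\to(\beta^2,\ \beta\gamma,\ -\alpha^2,\ -\alpha\gamma).$$
This gives the remaining ratios, because none of the pairs in the table is $(0,0)$.

For the converse, put $s(\alpha,\beta,\gamma)$ and $t(\alpha,\beta,\gamma)$ on the two links. For $\mathsf A$, take $s=-\sigma/\gamma$ and $t=\sigma/\alpha$. Here $\alpha\ne0$ because the output ratio is not $-1$. For the other gates, take $(s,t)=\kappa(\beta,-\alpha)$. The input sum is then a nonzero multiple of $\kappa$, and we choose $\kappa$ to make it $\sigma$. ∎

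A *splitter* is the chain of gates $\mathsf A,\mathsf S^{-1},\mathsf T,\mathsf S^{-1},\mathsf S$. Red wires join the outputs of each gate, in order, to the inputs of the next, and the first input of $\mathsf A$ is closed to red. A splitter therefore has one input and two outputs. Let
$$\theta_1=\frac{3+\sqrt5}{4},\qquad\theta_2=\frac{1-\sqrt5}{4},$$
so that $\theta_1+\theta_2=1$ and $\theta_1/\theta_2=-2-\sqrt5$.

**Lemma 5.2.** *If the input of a splitter tends to $\sigma\ne0$ in a limiting sequence, then its outputs tend to $\theta_1\sigma$ and $\theta_2\sigma$. Conversely, these three values are limits of the values of admissible vectors $f$ whose red defect inside the splitter tends to $0$.*

*Proof.* Every pair in the chain has sum tending to $\sigma$, and so it is bounded away from zero. Hence the wires preserve limiting ratios, and we may apply Lemma 5.1 to each gate in turn.

The first ratio is $0$. The gate $\mathsf A$ turns it into $-1$, and $\mathsf S^{-1}$ turns this into $\pm1$. The input ratio of $\mathsf T$ cannot be $-1$, because $Q>0$. So it is $1$, which means that $\tau=\alpha/\beta$ satisfies $\tau^2+\tau=1$ at this gate. The output ratio of $\mathsf T$ is then
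$$\frac{\tau^2}{1+\tau}=\tau^3=2\tau-1=-2\pm\sqrt5 .$$
The input ratio of $\mathsf S^{-1}$ is never a positive real number, which leaves $-2-\sqrt5$. The last two gates return this ratio unchanged. Together with the sum $\sigma$, it determines the limits of the outputs.

For the converse, start with a pair of sum $\sigma$ and small ratio $\varepsilon>0$. Use the successive ratios
$$\varepsilon,\qquad -1-\varepsilon,\qquad\sqrt{1+\varepsilon},\qquad w,\qquad\sqrt{-w},\qquad w.$$
Here $w=\tau^2/(1+\tau)$, where $\tau<-1$ solves $\tau^2+\tau=(1+\varepsilon)^{-1/2}$. As $\varepsilon\to0$ we have $w\to-2-\sqrt5$. For small $\varepsilon$, no ratio equals $-1$ and each gate has $\gamma\ne0$, so Lemma 5.1 applies. The only internal defect is the value $\sigma\varepsilon/(1+\varepsilon)$ at the closed port. ∎

Feeding each output of a splitter into a further splitter gives four outputs. Two of them have limit $\theta\sigma$, where $\theta=\theta_1\theta_2$ satisfies $0<|\theta|<1/2$. We keep these two, leave the others unused, and call the result a *duplicator*.

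**Proposition 5.3.** *Consider $m$ equations of the forms $x+y=z$ and $xy=z$ in $n$ variables, where each of $x,y,z$ is a variable or the constant $1$. Suppose that each variable occurs at most $b$ times, with $b\ge2$. One can construct in polynomial time a network with $O((n+m)b)$ ports and the following properties.*

1. *If $d(\mathcal N)=0$, the system has a solution in $[1/2,2]^n$.*
2. *For every point of $[1/2,2]^n$, the sum of the absolute residuals of the equations is at least $d(\mathcal N)$.*

*Proof.* To *feed* some outputs into some inputs means to make all these ports one red junction. We describe the network and follow a limiting sequence through it at the same time.

Regard $\mathrm{in}$ as an output of value $1$. Feed it into a complete binary tree of duplicators of depth $k=\lceil\log_2(13n+40m)\rceil$. By Lemma 5.2, the value at each leaf tends to $\theta^k$.

For each variable, feed nine leaves into the two inputs of a gate $\mathsf T$. By Lemma 5.1, the first output of this gate tends to $9\theta^k\alpha^2/Q$. We have $\alpha^2/Q\in[0,4/3]$, because $Q=(\beta+\alpha/2)^2+3\alpha^2/4$. This output and four more leaves therefore have a total value tending to $8\theta^kx$, where
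$$x=\frac12+\frac98\cdot\frac{\alpha^2}{Q}\in[1/2,2]. \tag{5.2}$$
Feed these five outputs into a tree of duplicators of depth $\ell=\lceil\log_2b\rceil$. As $x\ne0$, we obtain at least $b$ outputs with limit $hx$, where $h=8\theta^{k+\ell}$. Note that $0<|h|\le1$. In the same way, feed each of $5m$ groups of eight leaves into a tree of depth $\ell$. This supplies at least $5m$ outputs with limit $h$.

For each equation, take a coupler with no red wire, with inputs $1,2,1',2'$ and outputs $3,3'$. Feed its four inputs separately, from outputs not used before, with the values
$$h\cdot(x,\,1,\,z,\,y)\ \text{ for }xy=z,\qquad h\cdot(x+y,\,1,\,z,\,1)\ \text{ for }x+y=z.$$
The value $h(x+y)$ is obtained by feeding two outputs into one input. Finally, let all unused outputs form one red junction with $\mathrm{out}$. The size bound is immediate.

(1) If $d(\mathcal N)=0$, there is a limiting sequence, and (5.2) assigns a value to each variable. At the coupler of an equation, the inputs are bounded and $(\alpha,\beta)\ne0$. So $s$ and $t$ are bounded, and
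$$f_1f_{2'}-f_2f_{1'}=st\,(e_1e_2'-e_2e_1')\to0 .$$
Since $h\ne0$, the equation holds.

(2) Every $x\in[1/2,2]$ arises in (5.2) with $\gamma\ne0$: take $\beta=1$ and $\alpha\ge0$, or $\alpha=1$ and $-1/2\le\beta\le0$. By the converse parts of Lemmas 5.1 and 5.2, the gates and splitters can be filled admissibly, with values arbitrarily close to those above and with arbitrarily small internal defect.

At the coupler of an equation, replace the input value $hz$ by $hxy$ or by $h(x+y)$. Both red triples can then be chosen as multiples of $(x,1,-x-1)$, respectively of $(x+y,1,-x-y-1)$, so they are admissible. The replacement costs $|h|$ times the absolute residual. Choose $f_{\rm out}$ to balance the last junction. ∎

As a first application, we show that a valid approximate implication may take effect only at a doubly exponentially small scale.

**Theorem 5.4.** *For every $n\ge1$ there is a network whose instance has $O(n)$ nodes, propagates with some finite factor, and satisfies*
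$$\mu\big(2^{-2^n}\big)\ge1/\sqrt3 .$$
*Conversely, there is a polynomial $q$ such that every propagating instance on any DAG with $N$ nodes satisfies $\mu(2^{-2^{q(N)}})\le1/2$.*

*Proof.* Apply Proposition 5.3, with $b=4$, to the equations $y_0+y_0=1$ and $y_n\cdot1=1$ together with
$$1+1=z_k,\qquad x_k+y_k=z_k,\qquad x_ky_k=y_{k+1}\qquad(0\le k<n).$$
The equations other than $y_n\cdot 1=1$ have the unique solution
$$z_k=2,\qquad x_k=1+2^{-2^k},\qquad y_k=1-2^{-2^k}.$$
These values lie in $[1/2,2]$ and violate the remaining equation by $2^{-2^n}$. So $0<d(\mathcal N)\le2^{-2^n}$, and Theorem 3.3 gives the first claim.

For an arbitrary instance, let $\Psi(\delta,\varepsilon)$ state that some $\Sigma\in\mathcal M_{\mathcal G}$ has $|\rho_1|,|\rho_2|\le\delta$ and $|\rho_0|>\varepsilon$. This is an existential formula of polynomial length. Indeed, membership in the model is expressed by $(I-\Lambda)^T\Sigma(I-\Lambda)=\operatorname{diag}(\omega)$ with $\omega>0$. Conditional covariances are expressed by introducing regression coefficients as auxiliary variables.

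If the instance propagates, then $\Psi(z,1/2)$ is false for all small $z>0$. Lemma 2.2 now gives the second claim. ∎

## 6. Propagation With Loss

Theorem 5.4 shows that a positive value of $d(\mathcal N)$ can be extremely small. In this section we amplify every positive value to nearly $1$, and then settle the complexity of the remaining cases of Problem 3.1.

**Lemma 6.1.** *Fix $\eta\in(0,1)$. From a network $\mathcal N$ one can compute in polynomial time a network $\mathcal N^*$ such that $d(\mathcal N^*)=0$ if $d(\mathcal N)=0$, and $d(\mathcal N^*)\ge1-\eta$ otherwise.*

*Proof.* Define $\mathcal N'$ by adding a link $\{1,2,3,4\}$ to $\mathcal N$ and changing the junctions as follows.

- In the red junctions, replace $\mathrm{in}$ by $1$. Add the red wire $\{\mathrm{in},2\}$, and close $3$ and $4$ to red.
- In the blue junctions, replace $\mathrm{in}$ by $1$ and $\mathrm{out}$ by $2$. Add the blue wires $\{\mathrm{in},3\}$ and $\{4,\mathrm{out}\}$.

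Suppose that $\mathcal N$ has a flow with defects at most $\varepsilon$. Keep its red values, multiply its blue values on the old links by $M=\varepsilon^{-1/2}$, and set $g_{\rm out}=1$. On the new link put $f=(-1,1,1/M,-1/M)$ and $g=Mf$. The resulting flow on $\mathcal N'$ has defects at most $\varepsilon+2/M$ and $2M\varepsilon$. Hence $d(\mathcal N)=0$ implies $d(\mathcal N')=0$.

Conversely, take a flow on $\mathcal N'$ with $D_r,D_b\le1/2$. Conservation gives $|f_1|\ge1/2$, $|g_3|\ge1/2$ and $|f_3|\le D_r$. From $f_1g_3=f_3g_1$ we obtain $|g_1|D_r\ge1/4$. Undo the replacements of ports, and divide the red and blue values by $-f_1$ and $-g_1$, respectively. This gives a flow on $\mathcal N$ with red defect at most $2D_r$ and blue defect at most $4D_rD_b$.

Let $\mathcal N''$ arise from $\mathcal N'$ by the same construction with the colours exchanged. A flow on $\mathcal N''$ with both defects at most $D\le1/4$ yields a flow on $\mathcal N'$ with defects at most $(4D^2,2D)$. That in turn yields a flow on $\mathcal N$ with defects at most $(8D^2,32D^3)$. Therefore
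$$8d(\mathcal N)\le\big(8d(\mathcal N'')\big)^2\qquad\text{whenever }d(\mathcal N'')<1/4. \tag{6.1}$$

Apply Lemma 2.2 to the statement that $\mathcal N$ has a flow with both defects at most $z$. It gives a polynomially bounded $k$ such that $d(\mathcal N)=0$ or $d(\mathcal N)\ge2^{-2^k}$. Let $\mathcal N_k$ be the result of $k$ iterations of $\mathcal N\mapsto\mathcal N''$, which add $8k$ ports. If $d(\mathcal N_k)<1/16$, then (6.1) gives $8d(\mathcal N)\le2^{-2^k}$, and so $d(\mathcal N)=0$. Thus $d(\mathcal N_k)=0$ if $d(\mathcal N)=0$, and $d(\mathcal N_k)\ge1/16$ otherwise.

Finally, let $\mathcal N^*$ consist of $\lceil32/\eta\rceil$ copies of $\mathcal N_k$ in series. The port $\mathrm{out}$ of each copy forms a two-port link with the port $\mathrm{in}$ of the next. Resetting $f_{\rm out}=g_{\rm out}=1$ at most doubles the defects of a flow, and flows of this kind can be concatenated. So $d(\mathcal N)=0$ implies $d(\mathcal N^*)=0$.

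Now let $d(\mathcal N)>0$, and suppose that a flow on $\mathcal N^*$ has both defects at most $1-\eta$. By conservation, $|f|,|g|\ge\eta$ at the port $\mathrm{in}$ of every copy. Rescaling the two colours in a copy gives a flow on $\mathcal N_k$, so each copy contributes at least $\eta/16$ to $D_r+D_b$. Then $D_r+D_b\ge2$, a contradiction. ∎

**Theorem 6.2.** *Propagation is $\forall\mathbb R$-complete, and so is propagation with factor $c$ for every fixed rational $c>1$. Hardness holds for instances of networks, under the promise that either $\mu(\delta)\le c\delta$ for all $\delta$ or $\mu\equiv1$.*

*Proof.* Take a system as in Theorem 2.1, writing $x=1$ as $x\cdot1=1$. Apply Proposition 5.3, and then Lemma 6.1 with $\eta=1-1/c$. If the system has a solution in $[1/2,2]^n$, then $d(\mathcal N^*)=0$. Otherwise $d(\mathcal N^*)\ge1/c$. Theorem 3.3 gives $\mu\equiv1$ in the first case and $\mu(\delta)\le c\delta$ in the second. This proves hardness.

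For membership we use the formula $\Psi$ from the proof of Theorem 5.4. Propagation with factor $c$ fails exactly when $\Psi(\delta,c\delta)$ holds for some $\delta\in(0,1]$. This is an existential sentence.

Propagation fails exactly when there is an $\varepsilon>0$ such that $\Psi(\delta,\varepsilon)$ holds for all $\delta>0$. We remove both quantifiers by the familiar substitution of doubly exponentially small numbers; compare [5]. The formula $\Psi$ remains true when $\varepsilon$ decreases or $\delta$ increases. Lemma 2.2, applied to $\forall\delta>0\ \Psi(\delta,z)$, therefore lets us fix $\varepsilon=\varepsilon_0=2^{-2^k}$ with $k$ polynomially bounded. Repeated squaring defines $\varepsilon_0$ by an existential formula of polynomial length. A second application of the lemma, to $\Psi(z,\varepsilon_0)$, lets us fix $\delta=\delta_0$ in the same way. So propagation fails exactly when the existential sentence $\Psi(\delta_0,\varepsilon_0)$ is true. ∎

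We end with the two applications proposed in [7]. Write $I(i;j\mid S)=-\frac12\log(1-\rho_{i,j\cdot S}^2)$ for the conditional mutual information. If $S$ is a valid adjustment set for the effect of $i$ on $j$, then the corresponding least squares estimator has asymptotic variance $A_S=\sigma_{j,j\cdot iS}/\sigma_{i,i\cdot S}$ [9].

**Corollary 6.3.** *Fix $c\ge1$. Given a DAG $\mathcal G$, nodes $i,j$ and three valid adjustment sets $K,L,C$, consider the inequalities*
$$I(i;j\mid C)\le c\,\big(I(i;j\mid K)+I(i;j\mid L)\big),\qquad\min(A_K,A_L)\le c\,A_C .$$
*For each of them, deciding whether it holds throughout $\mathcal M_{\mathcal G}$ is coNP-hard if $c=1$ and $\forall\mathbb R$-hard if $c>1$.*

*Proof.* In $\mathcal G(\mathcal N)$ the node $i$ has no parents, and $j$ is its only proper descendant. So $K,L,C$ are valid adjustment sets, and
$$A_S=\frac{\omega_j+\lambda_{uj}^2V_S}{\omega_i},\qquad I(i;j\mid S)=\tfrac12\log\big(1+\lambda_{ij}^2/A_S\big).$$
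If $d(\mathcal N)^2\ge1/c$, then Theorem 3.3(1) gives the second inequality. The first follows from it, because $\log(1+cx)\le c\log(1+x)$ for $x\ge0$.

If $d(\mathcal N)=0$, use Theorem 3.3(2) with $\lambda_{ij}=\lambda_{uj}=\omega_i=1$ and $\omega_j\to0$. Then $A_C\to0$ and $A_K,A_L\to\infty$, so both inequalities fail. The claims now follow from Theorem 4.3 and from the reduction in Theorem 6.2 with $\eta$ sufficiently small. ∎

## 7. Discussion

We have shown that two approximate premises with unrestricted conditioning sets make implication in Gaussian DAG models intractable, even when the exact implication is trivial. On the same graphs, either premise alone leads only to a connectivity question. The scale below which a valid implication becomes informative can be doubly exponentially small, and Theorem 5.4 shows that this is the worst case up to a polynomial in the top exponent.

Our results concern bounds that hold uniformly over the whole model, as in [7]. The sequences that witness $\mu\equiv1$ approach singular correlation matrices, so the reductions do not address models with bounded condition number.

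Two further questions are left open. First, propagation with factor exactly $1$ is coNP-hard, and it lies in $\forall\mathbb R$ by the membership argument of Theorem 6.2, but we have not shown it to be complete for either class. Second, our three statements share their endpoints and differ in their conditioning sets. A graphical criterion may still exist for several premises that all use the conditioning set of the conclusion.
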